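# How many covariate labels may depend on the network? Sharp limits for modularity tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franke and Wolfe attach a $p$-value to the modularity of a community assignment that is fixed in advance. We determine how far this requirement can be relaxed, by letting $k$ of the $n$ labels be changed after the network is seen. We work in their degree-based model, with a bounded number of groups, no dominant group, and mean degree of order $d$, where $d\to\infty$ and $d\le n$. The smallest relative excess of within-group edges that any test can detect is of order
$$(nd)^{-1/2}+\frac{k}{n\sqrt d}+\Big(\frac{k}{nd}\Big)^{2/3}.$$
The last term disappears if the edges are known to be Poisson or Bernoulli. Thus no test keeps its usual sensitivity beyond order $(nd)^{1/4}$ such labels, or order $\sqrt n$ for these two families. The lower bounds are attained by tempered versions of modularity, for which we claim no efficient algorithm. Modularity itself retains its limit law throughout the model exactly when $k=o(\min\{(nd)^{1/4},\sqrt{n/\log n}\})$.

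---

A covariate splits the nodes of a network into groups, and one wants to know whether edges fall within these groups more often than the degrees would predict. Franke and Wolfe [1] turned this question into a test, by proving a Normal limit for modularity [2] under a degree-based null model. Their theorem requires the groups to be fixed before the network is drawn. Recorded covariates often violate this requirement at a few nodes: missing values are filled in from neighbors, and people adopt the attributes of their friends. In the weblog network [3], one of the four benchmarks in [1], some political labels were assigned by hand using the links of the blogs concerned [4].

We ask how many such labels can be tolerated, by modularity or by any other test. We construct networks with no community structure which, after a vanishing fraction of their labels is changed, are nearly indistinguishable from networks that have it. We then give tests showing that these constructions are optimal up to constants. The answer depends on what is known about the edges. The freedom to leave their distribution unspecified, a main attraction of [1], lowers the tolerance from $\sqrt n$ to $(nd)^{1/4}$.

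Later work on the significance of a given assignment treats random labels [5], block models [6] and permutation tests [7]. At the other extreme, Ma and Barnett [8] study an assignment computed from a Gaussian network, and Auerbach et al. [9] study post-selection inference for network structure. Shalizi and Thomas [10] showed that homophily and contagion are generically confounded. To our knowledge, no earlier result determines how many network-dependent labels a test can withstand.

The closest quantitative work concerns estimating the density of an Erdős–Rényi graph when the edges at some nodes are corrupted [11, 12]. The upper and lower bounds in those papers differ by logarithmic factors. In our problem the edges are intact, the labels are corrupted, and there are $n$ unknown degree parameters. Our bounds match with no logarithmic loss.

## 1 Network modularity when covariates depend on the network

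Let $A_{ij}\ge0$ be the edge weights of an undirected network on $n$ nodes, with degrees $d_i$ and $2m=\sum_i d_i$. The modularity of an assignment $g$ of nodes to groups is
$$\widehat Q(g)=\sum_{i<j}\Big(A_{ij}-\frac{d_id_j}{2m}\Big)\delta_{g(i)=g(j)}.$$
Theorem 1 of [1] concerns a fixed $g$ and independent edges with means $\pi_i\pi_j$. Under five regularity conditions, it states that $(\widehat Q(g)-b_g)/s_g$ tends to a standard Normal law, for explicit constants $b_g$ and $s_g$.

Two additions are needed to ask how far this extends. First, we measure community structure by a parameter $\theta\in[0,1]$:
$$\mathbb E A_{ij}=P_{ij}:=\pi_i\pi_j\big(1+\theta\,\delta_{g(i)=g(j)}\big).\tag{1}$$
The null hypothesis is $\theta=0$.

Second, the analyst does not see $g$. She sees an assignment $\tilde g$ in the set $B_k(g)$ of assignments differing from $g$ at no more than $k$ nodes. The choice of $\tilde g$ may depend on $A$ in any way.

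A test is a function $\phi(A,\tilde g)\in[0,1]$. For a given class of models, the least attainable sum of error probabilities is
$$R(\vartheta,k)=\inf_\phi\Big\{\sup_{\theta=0}\mathbb E\max_{\tilde g\in B_k(g)}\phi(A,\tilde g)+\sup_{\theta\ge\vartheta}\mathbb E\max_{\tilde g\in B_k(g)}\big[1-\phi(A,\tilde g)\big]\Big\}.$$
The suprema run over the class. The test may depend on $k$ and on the class, but not on $\pi$ or $g$.

## 2 Main result: The detection limit for every test

Definition 1 below introduces a class $\mathcal M$ of networks with mean degree of order $d$, and its Poisson and Bernoulli subclasses. Write $s=\sqrt{nd}$. This is the order of the standard deviation $s_g$.

**Theorem 1 (Minimax detection rate).** *Assume the setting of Definition 1, and let $1\le k\le n$. Put*
$$\rho=\frac1s\Big[1+\frac{k}{\sqrt n}+\Big(\frac{k^2}{s}\Big)^{1/3}\Big]\ \text{ for }\mathcal M,\qquad \rho=\frac1s\Big[1+\frac{k}{\sqrt n}\Big]\ \text{ for either subclass.}$$
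*For each $\alpha\in(0,1)$ there are constants $c,C>0$, depending only on $\alpha$ and the constants $K,\kappa$ of Definition 1, such that for all large $n$,*
$$R(c\rho,k)\ge1-\alpha\qquad\text{and}\qquad R(C\rho,k)\le\alpha .$$

All proofs are in the Appendices. The lower bound uses only two groups and equal parameters $\pi_i$, and it changes labels only under the null. Its null models meet all five conditions of [1].

**Corollary.** *In $\mathcal M$, the detection rate is of order $1/s$ if and only if $k=O(\sqrt s)$. If $k/\sqrt s\to\infty$, then $R(a/s,k)\to1$ for every fixed $a>0$. In the Poisson and Bernoulli subclasses, both statements hold with $\sqrt n$ in place of $\sqrt s$.*

## 3 The network model underlying the bounds

**Definition 1.** Fix an integer $K\ge2$ and a constant $\kappa\ge4$. Let $d=d_n\to\infty$ with $d\le n$, and put $\mu=d/n$. The class $\mathcal M$ consists of networks without self-loops whose edges $A_{ij}\ge0$, $i<j$, are independent with means (1). Here $g$ is a fixed assignment to at most $K$ groups, and:

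1. $0<\pi_i\le\kappa\sqrt\mu$ for all $i$, and $n^{-1}\sum_i\pi_i\ge\sqrt\mu/\kappa$;
2. no group carries more than a fraction $1-1/\kappa$ of $\sum_i\pi_i$;
3. $\kappa^{-1}\le\operatorname{Var}A_{ij}/\mathbb EA_{ij}\le\kappa$; and
4. $|\mathbb E(A_{ij}-\mathbb EA_{ij})^3|\le\kappa\operatorname{Var}A_{ij}$.

The Poisson and Bernoulli subclasses consist of the members of $\mathcal M$ whose edges have the named distribution.

Assumptions 1, 3 and 4 are quantitative forms of conditions in [1]. We need no lower bound on an individual $\pi_i$. We are more restrictive than [1] in bounding the number of groups, in excluding a dominant group, and in keeping the edge means bounded.

## 4 Relabeling imitates community structure in two ways

The first construction uses many weak influences. Draw a network with no communities and assign labels at random. Then move the labels to a sample from the posterior distribution that they would have if communities were present. Marton's transportation inequality [13] shows that about $\theta n\sqrt d$ changes suffice. A second-moment calculation, of the kind used for block models in [14], shows that the network alone does not reveal what was done. This gives the term $k/\sqrt n$ in Theorem 1.

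The second construction uses a few strong ties. Assumption 4 leaves room for about $k$ edges of weight $(s^2/k)^{1/3}$. Scatter these at random, and give each connected cluster of them a common label, as in the Edwards–Sokal coupling [15]. The result is close in distribution to a network whose heavy edges can occur only within groups. The total weight moved is of order $(ks)^{2/3}$, which reaches $s$ at $k=\sqrt s$.

The exponent $2/3$ is familiar from robust mean estimation under three moments [16]. Here one label controls one heavy edge, so the relevant contamination level is the number of changed labels per edge, $k/(nd)$.

## 5 How many labels modularity tolerates

**Theorem 2 (Tolerance of modularity).** *Let $\theta=0$. For $\mathcal M$, put $k^*=\min\{\sqrt s,\sqrt{n/\log n}\}$. For either subclass, assume $d\ge\log n$ and put $k^*=\sqrt{n/\log n}$.*

*(a) If $k=o(k^*)$, then uniformly over the null models in the class,*
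$$\max_{\tilde g\in B_k(g)}|\widehat Q(\tilde g)-\widehat Q(g)|=o_P(s_g).$$
*Hence any limit law for $(\widehat Q(g)-b_g)/s_g$ also holds for $(\widehat Q(\tilde g)-b_g)/s_g$, however $\tilde g$ is chosen.*

*(b) Suppose $k\ge\gamma k^*$ for a fixed $\gamma>0$. Then there are null models in the class, a rule for choosing $\tilde g\in B_k(g)$, and a constant $c>0$ such that $\widehat Q(\tilde g)-\widehat Q(g)\ge c\,s_g$ with probability tending to one. Hence the Normal limit cannot hold for both $g$ and $\tilde g$.*

Table 1 compares the two theorems. In $\mathcal M$ with $d\le n/\log^2n$, the tolerance of modularity has the best possible order. For Poisson or Bernoulli edges with $d\ge\log n$, it falls short by a factor $\sqrt{\log n}$.

| Edges | Modularity keeps its limit law iff | Some test keeps the rate $1/s$ iff |
|---|---|---|
| Unspecified | $k=o(\min\{(nd)^{1/4},\sqrt{n/\log n}\})$ | $k=O((nd)^{1/4})$ |
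| Poisson or Bernoulli | $k=o(\sqrt{n/\log n})$, given $d\ge\log n$ | $k=O(\sqrt n)$ |

*Table 1. Tolerable numbers of network-dependent labels under Definition 1.*

## 6 Tempered modularity attains the bounds

It is convenient to include the diagonal terms in modularity. For an assignment $h$ to the groups $1,\dots,K$, put
$$Q_A(h)=\frac12\sum_{i,j}\Big(A_{ij}-\frac{d_id_j}{2m}\Big)\delta_{h(i)=h(j)} .$$
This differs from $\widehat Q(h)$ by a term that does not depend on $h$. We also apply it to multigraphs, where a loop adds 2 to $A_{ii}$, and we set it to zero if $m=0$.

Let $\eta=1/(16\kappa^4K^2)$. Let $\nu_g$ be the law of the assignment obtained from $g$ by replacing each label, independently with probability $\eta$, by a uniform one. For a temperature $t>0$ and a function $f$ of the assignment, define
$$\Phi_g[f]=t\log\sum_h\nu_g(h)\,e^{f(h)/t}.$$
We call $\Phi_g[Q_A]$ *tempered modularity*. Changing one label of $g$ changes each $\nu_g(h)$ by a factor of at most $K/\eta$. Therefore, whatever the network,
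$$|\Phi_{\tilde g}[f]-\Phi_g[f]|\le kt\log(K/\eta)\qquad\text{for }\tilde g\in B_k(g).\tag{2}$$
This stability argument is the one behind the exponential mechanism [17], and Gibbs measures built from modularity appear in [18].

The difficulty is to center $\Phi$ accurately. Tempering creates a null mean that can far exceed $s$, and that depends on the unknown $\pi$ and edge variances. We remove it differently in each class. Below, $C_1$ is a large constant.

**Unspecified edges.** Take $t=C_1\max\{\sqrt d,(s^2/k)^{1/3}\}$ and
$$T_1(A,\tilde g)=\Phi_{\tilde g}[Q_A]-\Phi_{\tilde g}[-Q_A].$$
The subtraction cancels the effect of the variances, leaving that of the third moments.

**Poisson edges.** Take $t=C_1\sqrt d$. Let $A^*$ be obtained by cutting every edge of $A$ in two and pairing the half-edges uniformly at random. Put
$$T_2(A,\tilde g)=\Phi_{\tilde g}[Q_A]-\mathbb E\big(\Phi_{\tilde g}[Q_{A^*}]\mid A\big).$$

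**Bernoulli edges.** Take $t=C_1\sqrt d$. For $p\in[0,1]$, let $N_p$ equal $j\ge1$ with probability $e^{-p}p^{j-1}/j!$, and zero otherwise. For an array $p=(p_{ij})$, let $A^p$ give each edge $ij$ present in $A$ an independent multiplicity $N_{p_{ij}}$. With $\widehat P_{ij}=\min\{1,d_id_j/2m\}$, put
$$T_3(A,\tilde g)=\mathbb E\big(T_2(A^{\widehat P},\tilde g)\mid A\big).$$

**Theorem 3 (Tempered modularity).** *Let $T$ be the statistic for the class at hand, and let $k$ and $\rho$ be as in Theorem 1. For each $\alpha\in(0,1)$ there are constants $C_1,C_2,c>0$, depending only on $\alpha,K,\kappa$, with the following property. For all large $n$ and every model in the class, with probability at least $1-\alpha$, every $\tilde g\in B_k(g)$ satisfies*
$$T(A,\tilde g)\le C_2s^2\rho\ \text{ if }\theta=0,\qquad T(A,\tilde g)\ge c\,\theta s^2-C_2s^2\rho\ \text{ if }\theta>0 .$$

Apply this with $\alpha/2$ in place of $\alpha$, and reject when $T>C_2s^2\rho$. This proves the upper bound in Theorem 1.

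## 7 Discussion

The requirement of a fixed assignment in [1] can be relaxed, but only at a vanishing fraction of the nodes if the sensitivity of the test is to be kept. Under Definition 1, no choice of statistic moves this limit beyond order $\sqrt n$. Without information on the edges beyond three moments, none moves it beyond $(nd)^{1/4}$. The concern is greatest for moderately significant covariates. We do not suggest that relabeling explains the very large scores reported for the benchmarks in [1].

Several questions remain open. We have not identified sharp constants, and we have not treated a growing number of groups or unbounded edge means. Our tests use $d$ and an upper bound $k$ on the number of changed labels. Finally, tempered modularity is a sum of $K^n$ terms, and we have not shown that the rates of Theorem 1 can be attained in polynomial time.

## Appendix A. Notation and preliminaries

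Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $\kappa$, and $O_P$ bounds are uniform over the class. Note that $s=n\sqrt\mu$, $d\le s$ and $\sqrt n\le s\le n$. Named textbook inequalities can be found in [19].

Define $P_{ii}$ by (1) as well. Put $\xi_{ij}=A_{ij}-P_{ij}$ for $i\ne j$, and
$$r_i=d_i-\sum_jP_{ij}=\sum_{j\ne i}\xi_{ij}-P_{ii}.$$
Since $\xi_{ij}\ge-P_{ij}$, we have $\mathbb E|\xi_{ij}|^3\le|\mathbb E\xi_{ij}^3|+2P_{ij}\mathbb E\xi_{ij}^2$. Hence
$$\mathbb E\xi_{ij}^2\le C\mu,\qquad \mathbb E|\xi_{ij}|^3\le C\mu.\tag{3}$$
By independence and Chebyshev's inequality, for any fixed $a_i\in[-1,1]$,
$$\mathbb E\|r\|^2\le Cs^2,\qquad \mathbb E\Big(\sum_ia_ir_i\Big)^2\le Cs^2,\qquad \Pr(cs^2\le m\le Cs^2)\to1.\tag{4}$$

Let $x_i(h)\in\mathbb R^K$ be the coordinate vector indexed by $h(i)$. For a probability vector $z$, put $u_i=x_i(h)-z$, so that $\|u_i\|^2\le2$. The matrix $(A_{ij}-d_id_j/2m)$ has zero row sums. Therefore, for every $z$,
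$$Q_A(h)=\frac12\sum_{i,j}A_{ij}\langle u_i,u_j\rangle-\frac{\|\sum_id_iu_i\|^2}{4m}.\tag{5}$$
The last term vanishes when $z$ is the degree-weighted mean of the $x_i(h)$. Thus $Q_A(h)$ is the minimum over $z$ of the first term, which is linear in $A$. It follows that $Q_{A+A'}\ge Q_A+Q_{A'}$, and that adding one edge changes $Q_A(h)$ by at most 2.

## Appendix B. Proof of the lower bound in Theorem 1

Encode two groups by $\sigma\in\{\pm1\}^n$. Put $\mu_0=\mu/4$, and fix a small $\gamma\in(0,1/4]$.

Suppose that $\sigma$ is uniform, that $A$ given $\sigma$ follows a null model, and that $\sigma'$ is a further random assignment. Suppose also that $\sigma^1$ is uniform and that $A^1$ given $\sigma^1$ follows a model with $\theta\ge\vartheta$. Every test satisfies
$$\mathbb E\max_{\tilde g\in B_k(\sigma)}\phi(A,\tilde g)\ge\mathbb E\phi(A,\sigma')-\Pr\big(\sigma'\notin B_k(\sigma)\big).$$
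Consequently,
$$R(\vartheta,k)\ge1-\Pr\big(\sigma'\notin B_k(\sigma)\big)-\mathrm{TV}\big((A,\sigma'),(A^1,\sigma^1)\big)-o(1).\tag{6}$$
All $\pi_i$ are equal below, and the $o(1)$ term covers the chance that a uniform assignment violates Assumption 2.

### B.1 Weak influences

Let all edges be Poisson, or let all be Bernoulli. Under $\mathbb P_0$ they have mean $\mu_0$. Under $\mathbb P_\sigma$ they have means $\mu_0(1+\zeta\sigma_i\sigma_j)$, where
$$\zeta=\gamma(1+k/\sqrt n)/s=o(1).$$
This is model (1) with $\pi_i^2=\mu_0(1-\zeta)$ and $\theta=2\zeta/(1-\zeta)\ge2\zeta$. Assumptions 1, 3 and 4 hold.

Let $\Lambda_\sigma=d\mathbb P_\sigma/d\mathbb P_0$, and write $y_i=\sigma_i\tau_i$ for two assignments $\sigma,\tau$. The pair $ij$ contributes to $\mathbb E_0\Lambda_\sigma\Lambda_\tau$ a factor $\exp(\mu_0\zeta^2y_iy_j)$ in the Poisson case, and $1+\mu_0\zeta^2y_iy_j/(1-\mu_0)$ in the Bernoulli case. In both cases,
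$$\mathbb E_0\Lambda_\sigma\Lambda_\tau\le\exp\Big\{\tfrac12\mu\zeta^2\Big(\sum_iy_i\Big)^2\Big\}.\tag{7}$$
In particular, $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\log\mathbb E_0\Lambda_\sigma^2\le\zeta^2s^2/2$.

If $k\le\sqrt n$, take $\sigma'=\sigma$. Pinsker's inequality bounds the total variation in (6) by $\zeta s/2\le\gamma$.

Now let $k>\sqrt n$, so that $\zeta s\le2\gamma k/\sqrt n$ and $\zeta^2d\le4\gamma^2$. Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\sigma$. For independent uniform signs and $0\le an<1$, we have $\mathbb E\exp\{a(\sum_iy_i)^2/2\}\le(1-an)^{-1/2}$. Averaging (7) therefore gives
$$\chi^2(\bar{\mathbb P}\|\mathbb P_0)\le(1-4\gamma^2)^{-1/2}-1\le4\gamma^2,\qquad\text{so}\qquad\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le\gamma.$$

Let $\lambda_A$ be the posterior law of $\sigma$ under the alternative, and let $\lambda$ be the uniform law. Then
$$\bar{\mathbb E}\,\mathrm{KL}(\lambda_A\|\lambda)=\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\bar{\mathbb P})\le\mathbb E_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\zeta^2s^2/2.$$
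Marton's inequality [13] states that a product law $\lambda$ on $n$ coordinates can be coupled with any law $\lambda'$ so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\lambda'\|\lambda)/2}$. For each $A$, couple $\sigma\sim\lambda$ and $\sigma'\sim\lambda_A$ in this way.

If $A\sim\bar{\mathbb P}$, Jensen's inequality bounds the expected distance by $\sqrt n\,\zeta s/2\le\gamma k$. The distance then exceeds $k$ with probability at most $\gamma$. If instead $A\sim\mathbb P_0$, this probability is at most $2\gamma$, and $\sigma$ is uniform and independent of $A$.

The pairs $(A,\sigma')$ and $(A^1,\sigma^1)$ have the same conditional law of labels given the network. Their total variation distance is therefore at most $\gamma$. For every $k$, (6) now gives
$$R(2\zeta,k)\ge1-3\gamma-o(1).$$

### B.2 Strong ties

Put
$$q=\gamma k/n^2,\qquad J=\lfloor(\mu_0/q)^{1/3}\rfloor,$$
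and note that $\mu_0/q=s^2/(4\gamma k)\to\infty$. Let $A=A^0+JH$, where the entries of $A^0$ are independent $\operatorname{Poisson}(\mu_0)$ variables, independent of everything else. The entries of $H$ are independent Poisson variables, with mean $q$ under the null and $q(1+\sigma_i\sigma_j)$ under the alternative.

Since $qJ^3\le\mu_0$, the first three cumulants of every edge lie in $[\mu_0,3\mu_0]$. Thus Assumptions 1, 3 and 4 hold. The alternative has $\pi_i^2=\mu_0$ and
$$\theta=2qJ/\mu_0=o(1),\qquad \theta\ge(q/\mu_0)^{2/3}=(4\gamma)^{2/3}(k^2/s)^{1/3}/s.$$

Let $|H|$ be the number of edges of $H$, counted with multiplicity, and let $N$ be its number of components. Under the null, obtain $\sigma'$ by giving every node the label of the smallest node in its component. This changes at most $n-N\le|H|$ labels, and $\Pr(|H|>k)\le\gamma/2$ by Markov's inequality.

Take as reference measure the null law of $H$ times the uniform law on assignments. Both the law of $(H,\sigma')$ and the alternative law are supported on assignments that are constant on the components of $H$. On this set their densities are, respectively,
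$$2^{\,n-N}\qquad\text{and}\qquad2^{|H|}\exp\Big(-q\sum_{i<j}\sigma_i\sigma_j\Big).$$
The logarithm of their ratio is at most $q(\sum_i\sigma_i)^2/2$.

The components receive independent signs, so $\mathbb E(\sum_i\sigma_i')^2$ is $n$ times the expected size of the component of node 1. Counting paths bounds that size by $1/(1-nq)$. Since $nq\le\gamma$, the divergence of the first law from the second is at most $\gamma$. Adjoining $A^0$ leaves it unchanged. Pinsker's inequality and (6) give
$$R\big((4\gamma)^{2/3}(k^2/s)^{1/3}/s,\;k\big)\ge1-\gamma/2-\sqrt\gamma-o(1).$$

Choose $\gamma$ small in terms of $\alpha$. Section B.1 proves the lower bound for the two subclasses. For $\mathcal M$, use whichever construction gives the larger $\theta$. ∎

## Appendix C. Proof of Theorem 2

Let $p(g)=\sum_i\pi_ix_i(g)/\sum_i\pi_i$. The variance in [1] is $s_g^2=\sum_{i<j}c_{ij}^2\operatorname{Var}A_{ij}$, where
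$$c_{ij}=\langle x_i(g)-p(g),\,x_j(g)-p(g)\rangle+O(1/n).$$
These coefficients are bounded. Within the group of largest weight, which has share at least $1/K$, they are at least $\kappa^{-2}-O(1/n)$. Hence $s_g\asymp s$.

**Lemma C.1.** *Let $\theta=0$ and $1\le k=o(\sqrt n)$. Fix a probability vector $z$ within distance $1/n$ of $p(g)$. Put $u_i(h)=x_i(h)-z$ and*
$$w_{ij}(\tilde g)=\langle u_i(\tilde g),u_j(\tilde g)\rangle-\langle u_i(g),u_j(g)\rangle .$$
*Then, uniformly over $\tilde g\in B_k(g)$,*
$$\widehat Q(\tilde g)-\widehat Q(g)=\sum_{i<j}w_{ij}(\tilde g)\,\xi_{ij}+o_P(s).$$

*Proof.* By (5),
$$Q_A(h)=\sum_{i<j}\xi_{ij}\langle u_i,u_j\rangle+\frac12\Big\|\sum_i\pi_iu_i\Big\|^2-\frac12\sum_i\pi_i^2\|u_i\|^2-\frac{\|\sum_id_iu_i\|^2}{4m}.$$
For $h\in B_k(g)$ we have $\|\sum_i\pi_iu_i\|\le Ck\sqrt\mu$, so the second term is $O(k^2\mu)$. The third term differs from its value at $g$ by $O(k\mu)$. Since $d_i=\pi_i\sum_j\pi_j+r_i$,
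$$\Big\|\sum_id_iu_i(h)\Big\|\le Cks\sqrt\mu+\Big\|\sum_ir_iu_i(g)\Big\|+\sqrt{2k}\,\|r\|.$$
By (4), the last term of $Q_A(h)$ is therefore $O_P(k^2\mu+k)$, uniformly in $h$. Finally, $k^2\mu=o(d)=o(s)$ and $k=o(s)$. ∎

### Part (a)

We have $|w_{ij}|\le4$, and $w_{ij}=0$ unless $i$ or $j$ is relabeled. Each sum in Lemma C.1 thus has variance at most $Ckd$, and there are at most $(nK)^k$ such sums.

For Poisson or Bernoulli edges, Bernstein's inequality and a union bound show that their maximum absolute value is $O_P(k\sqrt{d\log n}+k\log n)$. This is $o_P(s)$ when $d\ge\log n$ and $k=o(\sqrt{n/\log n})$.

For general edges, split $\xi_{ij}$ according to whether $|\xi_{ij}|\le\tau:=d^{1/3}$, and center both parts. The same argument bounds the contribution of the small parts by $O_P(k\sqrt{d\log n}+k\tau\log n)$.

For the large parts, put $R_i=\sum_{j\ne i}|\xi_{ij}|\mathbf 1\{|\xi_{ij}|>\tau\}$. By (3), $\mathbb ER_i\le Cd/\tau^2=C\tau$. Expanding the cube gives
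$$\mathbb ER_i^3\le C\big\{d+(d/\tau)(d/\tau^2)+(d/\tau^2)^3\big\}\le Cd.$$
By Hölder's inequality, the large parts contribute at most
$$4\max_{|I|\le k}\sum_{i\in I}(R_i+\mathbb ER_i)\le4k^{2/3}\Big(\sum_iR_i^3\Big)^{1/3}+Ck\tau=O_P\big((ks)^{2/3}\big).$$
Since $k\le\sqrt n$, we also have $k\tau\log n=O((ks)^{2/3})$. The total is $O_P(k\sqrt{d\log n}+(ks)^{2/3})$, which is $o_P(s)$ for $k=o(k^*)$.

### Part (b)

We may assume $k=\lceil\gamma k^*\rceil$, so that Lemma C.1 applies. Constants may now depend on $\gamma$. Take equal $\pi_i$ and two groups $\sigma_i=\pm1$ whose sizes differ by at most one. Let $z$ put mass $1/2$ on each group. Then $w_{ij}=(\tilde\sigma_i\tilde\sigma_j-\sigma_i\sigma_j)/2$.

*Case 1: $k^*=\sqrt{n/\log n}$.* Here $d\ge\log n$ for large $n$, either by assumption or because $s\ge n/\log n$. Take Poisson or Bernoulli edges of mean $\mu_0$. Choose disjoint sets $U$ and $U_+$ in the positive group, and $U_-$ in the negative group, each of size $\lfloor n/5\rfloor$. The variables
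$$Y_i=\sum_{j\in U_-}A_{ij}-\sum_{j\in U_+}A_{ij},\qquad i\in U,$$
are independent. Pairing off $U_-$ with $U_+$ writes each as a sum of independent symmetric terms, with variance of order $\mu$ and fourth moment $O(\mu)$.

Divide these terms into $M=\lfloor c_0\log n\rfloor$ nearly equal blocks, where $c_0\le1$. Each block has variance $v\ge cd/M\ge c$ and fourth moment at most $3v^2+Cv\le Cv^2$. By symmetry and the Paley–Zygmund inequality, it exceeds $\sqrt{v/2}$ with probability at least some $c_1>0$ that does not depend on $c_0$. For small $c_0$, therefore,
$$\Pr\big(Y_i\ge c\sqrt{dM}\big)\ge c_1^M\ge n^{-1/4}.$$

With probability tending to one, at least $k$ nodes of $U$ meet this bound. Flip the labels of the first $k$. Their pairs with $U_+\cup U_-$ contribute at least $ck\sqrt{d\log n}\ge cs$ to the sum in Lemma C.1. The remaining pairs played no part in the selection, and so contribute $O_P(\sqrt{kd})=o_P(s)$.

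*Case 2: $k^*=\sqrt s$.* Use the null model and relabeling rule of Section B.2, with $q=k/n^2$. With probability tending to one, $|H|\le k$ and at least $k/5$ edges of $H$ join the two groups. If $|H|>k$, change no labels.

After relabeling, every edge of $H$ lies within a group, so $\sum_{i<j}w_{ij}H_{ij}\ge k/5$. Also $\sum_{i<j}w_{ij}\le(\sum_i\tilde\sigma_i)^2/4\le(k+1)^2$, and $w$ is independent of $A^0$. Hence
$$\sum_{i<j}w_{ij}\xi_{ij}\ge Jk/5-Jq(k+1)^2-O_P(\sqrt{kd}).$$
The first term is at least $c(ks)^{2/3}\ge cs$, and the other two are negligible beside it. ∎

## Appendix D. Proof of Theorem 3

In each class, $kt\le C_1s^2\rho$. By (2), it suffices to prove the two bounds at $\tilde g=g$. We drop $g$ from the notation.

The functional $\Phi$ is convex and increasing, and $\Phi[f+a]=\Phi[f]+a$ for constants $a$. Let $\omega_f$ be the law proportional to $\nu(h)e^{f(h)/t}$. Jensen's inequality and Hoeffding's lemma give
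$$0\le\Phi[f+f']-\Phi[f]-\mathbb E_{\omega_f}f'\le\frac{\max|f'|^2}{2t}.\tag{8}$$

The next lemma shows that tempering preserves the signal. Put
$$V(h)=\min_{z\in\mathbb R^K}\sum_{l=1}^K\Big\|\sum_{i:\,g(i)=l}\pi_i\big(x_i(h)-z\big)\Big\|^2 .$$

**Lemma D.1.** *If $n$ is large and $\max|f|\le\eta^2nt/2$, then $\mathbb E_{\omega_f}V\ge2\eta s^2$.*

*Proof.* Call $h$ *near* if it differs from $g$ at no more than $2\eta n$ nodes. By Hoeffding's inequality, $\nu(\text{not near})\le e^{-2\eta^2n}$. Since $\omega_f/\nu\le e^{\eta^2n}$, we have $\omega_f(\text{near})\ge1/2$.

By Assumptions 1 and 2, two groups of $g$ each have total weight $\sum\pi_i\ge s/(\kappa^2K)$. If $h$ is near, the $\pi$-weighted mean of $x_i(h)$ over either group lies within $2\sqrt2\,\kappa^3K\eta<1/5$ of that group's coordinate vector. The two means are then at least 1 apart, so one of them is at distance at least $1/2$ from $z$. Thus $V(h)\ge s^2/(4\kappa^4K^2)=4\eta s^2$. ∎

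### D.1 Unspecified edges

Write $\Psi[f]=\Phi[f]-\Phi[-f]$. This functional is odd and increasing, and $T_1=\Psi[Q_A]$.

In (5), let $z=z(h)$ be the mean of the $x_i(h)$ weighted by $\sum_jP_{ij}$. This choice does not depend on $A$, and it gives $Q_A=S+L-D-W$, where
$$S=\frac12\sum_{i,j}P_{ij}\langle u_i,u_j\rangle,\qquad L=\sum_{i<j}\xi_{ij}\langle u_i,u_j\rangle,$$
$$D=\frac12\sum_iP_{ii}\|u_i\|^2,\qquad W=\frac{\|\sum_ir_iu_i\|^2}{4m}.$$
Here $W\ge0$ and $0\le D\le Cd$. By (1), $S\ge\theta V/2$. If $\theta=0$, then $S=0$.

**Step 1: The linear term.** The first three derivatives of $\Phi[L]$ in $\xi_{ij}$ are the first three cumulants of $\langle u_i,u_j\rangle$ under $\omega_L$, divided by $1$, $t$ and $t^2$. They are thus bounded by $C$, $C/t$ and $C/t^2$. The Efron–Stein inequality gives $\operatorname{Var}\Psi[L]\le Cs^2$.

For the mean we use Lindeberg's replacement method, which was applied to free energies in [20]. The variables $\xi_{ij}$ and $-\xi_{ij}$ have the same first two moments. Replace one by the other, one pair at a time, and expand to third order. Since $\Psi$ is odd, (3) yields
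$$2\,|\mathbb E\Psi[L]|=|\mathbb E\Psi[L]-\mathbb E\Psi[-L]|\le Cs^2/t^2.$$
Hence
$$\Psi[L]=O_P(s+s^2/t^2).\tag{9}$$
For $C_1\ge1$ we have $s^2/t^2\le(ks)^{2/3}\le s^2\rho$. Under the null, $Q_A\le L$, so (9) proves the first bound of the theorem.

We record two further estimates. Replacing each $\xi_{ij}$ by zero and expanding to second order gives $\mathbb E\Phi[\pm2L]\le Cs^2/t$. Jensen's inequality gives $\mathbb E\Phi[\pm L]\ge0$. By convexity, $\Phi[\pm2L]-2\Phi[\pm L]$ is nonnegative, so Markov's inequality shows that
$$\Phi[\pm2L]-2\Phi[\pm L]=O_P(s^2/t).\tag{10}$$
Next, symmetrization and the sub-Gaussian maximal inequality over $K^n$ assignments give
$$\mathbb E\max_h|L(h)|\le C\sqrt n\;\mathbb E\Big(\sum_{i<j}\xi_{ij}^2\Big)^{1/2}\le Cn\sqrt d.\tag{11}$$

**Step 2: The quadratic term.** Let $Z(h)=\sum_ir_ix_i(h)$. By (4) and (11), there is an event of probability at least $1-\alpha/2$ on which
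$$m\ge cs^2,\qquad \|r\|^2+\|\mathbb E_\nu Z\|^2+\Big(\sum_ir_i\Big)^2\le C_\alpha s^2,\qquad\max_h|L|\le C_\alpha n\sqrt d .$$
Here and below, $C_\alpha$ depends on $\alpha,K,\kappa$ only. We work on this event.

Since $\sum_ir_iu_i=Z-z\sum_ir_i$, we have
$$W\le C\|Z-\mathbb E_\nu Z\|^2/s^2+C_\alpha .$$
The Cauchy–Schwarz inequality also gives $\max_hW\le C_\alpha n$.

Under $\nu$, each coordinate of $Z$ is sub-Gaussian with variance proxy $\|r\|^2/4$. Hence $\mathbb E_\nu\exp\{\|Z-\mathbb E_\nu Z\|^2/(K\|r\|^2)\}\le\sqrt2$. There is therefore a constant $\beta=\beta(\alpha,K,\kappa)$ with $\log\mathbb E_\nu e^{W/\beta}\le2$.

Put $\varepsilon=2\beta/t$, which is below 1 for large $n$. For $f=\pm L$, write
$$f+W=(1-\varepsilon)f+\tfrac\varepsilon2(2f)+\tfrac\varepsilon2(2W/\varepsilon).$$
Convexity gives
$$\Phi[f+W]-\Phi[f]\le\frac\beta t\big(\Phi[2f]-2\Phi[f]\big)+2\beta .$$
Convexity also gives $\Phi[L]-\Phi[L-W]\le\Phi[L+W]-\Phi[L]$. Combining these with (10),
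$$\Psi[L]-\Psi[L-W]\le\sum_{f=\pm L}\big(\Phi[f+W]-\Phi[f]\big)\le4\beta+\beta\,O_P(s^2/t^2).\tag{12}$$

**Step 3: The signal.** On the event of Step 2, $\max_h|L-W|\le C_\alpha n\sqrt d$. Choose $C_1$ so large that Lemma D.1 applies to $f=L-W$. Then (8) gives
$$\Phi[S+L-W]\ge\Phi[L-W]+\eta\theta s^2.$$
Since $S\ge0$, we also have $\Phi[W-L-S]\le\Phi[W-L]$. Thus
$$T_1\ge\Psi[L-W]+\eta\theta s^2-Cd .$$
Now (9) and (12) give the second bound of the theorem.

### D.2 Poisson edges

We first allow loops. For a multigraph $G$ with $m$ edges and degree sequence $\mathbf d$, write
$$T_2(G)=\Phi[Q_G]-M(\mathbf d),\qquad M(\mathbf d)=\mathbb E\Phi[Q_{G^*}].$$
Put $\epsilon_m=1/t+\sqrt{n/(m+1)}$, which decreases in $m$.

**Lemma D.2.** *For every multigraph $G$ with $m$ edges:*

1. *$\mathbb E\max_h|Q_{G^*}(h)|\le C\sqrt{nm}$.*
2. *Adding an edge changes $T_2$ by at most 8, and changes $M$ by at most $C\epsilon_m$.*
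3. *For every pair $e$, $|T_2(G+2e)-2T_2(G+e)+T_2(G)|\le C\epsilon_m$.*

*Proof.* Center the $u_i$ by the degrees of $G$, and write $u_y$ for the vector of the node that carries half-edge $y$. Then $\sum_yu_y=0$. If $m=0$, use any probability vector as the center; the first claim is then trivial.

1. Any two half-edges are paired with probability $1/(2m-1)$. By (5),
$$|\mathbb EQ_{G^*}(h)|=\frac{\sum_y\|u_y\|^2}{2(2m-1)}\le2.$$
Switching two pairs changes $Q_{G^*}(h)$ by at most 2. Exposing the pairs one at a time and applying Azuma's inequality, as in [21], shows that $Q_{G^*}(h)$ is sub-Gaussian with variance proxy $Cm$. Now maximize over the $K^n$ assignments.

2. Let the new edge be $ab$. A uniform pairing of the enlarged set of half-edges is obtained from $G^*$ as follows. With probability $1/(2m+1)$, add the edge $ab$. Otherwise, choose an old half-edge $y$ uniformly, with partner $y'$, and replace $yy'$ by $ay$ and $by'$.

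   This adds or removes at most three edges, and so changes each $Q(h)$ by at most 6. Hence $M$ changes by at most 6, and $T_2$ by at most 8.

   Since $\sum_yu_y=0$ and $\sum_y\langle u_y,u_{y'}\rangle=2Q_{G^*}(h)$, identity (5) shows that the mean change in $Q(h)$, given $G^*$, is
$$\frac{\langle u_a,u_b\rangle-2Q_{G^*}(h)}{2m+1}-\frac{\|u_a+u_b\|^2}{4(m+1)} .$$
   By (8) and the first claim, $M$ changes by at most $C/t+C(1+\sqrt{nm})/(m+1)\le C\epsilon_m$.

3. For $e=ab$ and $j=1,2$, identity (5) gives
$$Q_{G+je}=Q_G+j\langle u_a,u_b\rangle+O\big(1/(m+1)\big).$$
By (8), the second difference of $\Phi[Q_G]$ is $O(1/t+1/(m+1))$. The second claim bounds that of $M$. ∎

Let $G$ have independent Poisson multiplicities, with mean $P_{ij}$ for $i<j$ and mean $P_{ii}/2$ for loops. Equivalently, $G$ has a Poisson number of independent edges, whose ordered endpoints have law proportional to $P$. Write $G=G^0+G^1$, where $G^0$ and $G^1$ are independent and correspond to the matrices
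$$P^0_{ij}=\pi_i\pi_j,\qquad P^1_{ij}=\theta\pi_i\pi_j\delta_{g(i)=g(j)}.$$
Let $m^0$ and $m^1$ be their numbers of edges.

**Step 1: The null mean.** The endpoints of the edges of $G^0$ are independent and identically distributed. Given its degrees, $G^0$ is therefore a uniform pairing of half-edges. Hence $\mathbb ET_2(G^0)=0$.

**Step 2: The signal.** Let $\theta>0$. Fix $h$, and center the $u_i$ by the weights $\sum_jP^1_{ij}$. The first term of (5), applied to $G^1$, has mean at least $\theta V(h)/2$.

Given $m^1$, the vector in the second term is a sum of $m^1$ independent centered vectors $u_a+u_b$, each of squared norm at most 8. That term therefore has mean at most 2. Hence $\mathbb EQ_{G^1}(h)\ge\theta V(h)/2-2$.

By Lemma D.2(1), we can choose $C_1$ so that Lemma D.1 applies to $f=Q_{G^0}$ with probability at least $1/2$. Using $Q_G\ge Q_{G^0}+Q_{G^1}$, (8) and independence, we obtain
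$$\mathbb E\Phi[Q_G]-\mathbb E\Phi[Q_{G^0}]\ge\eta\theta s^2/2-2 .$$

**Step 3: The centering.** Since $m^0$ is Poisson, $\mathbb E[1/(m^0+1)]\le1/\mathbb Em^0\le C/s^2$. Thus $\mathbb E\epsilon_{m^0}\le C/\sqrt d$. By Lemma D.2(2), adding the edges of $G^1$ changes $\mathbb EM$ by at most
$$C\,\mathbb Em^1\,\mathbb E\epsilon_{m^0}\le C\theta s^2/\sqrt d .$$
As $d\to\infty$, it follows that $\mathbb ET_2(G)\ge\eta\theta s^2/4-2$ for large $n$.

**Step 4: Loops and fluctuations.** Deleting the loops of $G$ leaves the observed Poisson network $A$. The expected number of loops is at most $Cd\le Cs$, and each affects $T_2$ by at most 8.

The Poisson Poincaré inequality [19] states that $\operatorname{Var}f\le\sum_e\lambda_e\mathbb E[f(A+e)-f(A)]^2$ when the multiplicities are independent Poisson variables with means $\lambda_e$. We conclude that
$$\operatorname{Var}T_2(A)\le Cs^2,\qquad\mathbb ET_2(A)\le Cs\ \text{ if }\theta=0,\qquad\mathbb ET_2(A)\ge\eta\theta s^2/4-Cs .\tag{13}$$
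Chebyshev's inequality completes the proof for Poisson edges.

### D.3 Bernoulli edges

The product of a $\operatorname{Bernoulli}(p)$ variable and an independent $N_p$ is exactly $\operatorname{Poisson}(p)$. Thus $A^P$ is a Poisson network with the true means (1). The variable $\mathbb E(T_2(A^P)\mid A)$ has the same mean as $T_2(A^P)$ and no larger variance, so it satisfies (13). It remains to compare it with $T_3$.

**Step 1: One edge.** Let $f$ be a function on the nonnegative integers whose second differences are bounded in absolute value by $a$. Put $\psi(y)=(f(y+1)-f(0))/(y+1)$. For $Y\sim\operatorname{Poisson}(p)$, the definition of $N_p$ gives
$$\mathbb Ef(N_p)=f(0)+\mathbb E\psi(Y).$$
Since $\psi(y)$ is the average of the first $y+1$ increments of $f$, we have $|\psi(y+1)-\psi(y)|\le a/2$. The derivative of $\mathbb E\psi(Y)$ in $p$ is $\mathbb E[\psi(Y+1)-\psi(Y)]$. Therefore
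$$|\mathbb Ef(N_p)-\mathbb Ef(N_{p'})|\le a|p-p'|/2 .$$

**Step 2: All edges.** Condition on $A$, with $m\ge1$, and replace $P_{ij}$ by $\widehat P_{ij}$ one edge at a time. At each stage, each of the other $m-1$ edges has positive multiplicity independently with probability at least $e^{-1}$. Their total multiplicity $m'$ thus satisfies $\mathbb E[1/(m'+1)]\le e/m$. By Step 1 and Lemma D.2(3),
$$\big|T_3-\mathbb E(T_2(A^P)\mid A)\big|\le C\Big(\frac1t+\sqrt{\frac nm}\Big)\sum_{i<j}A_{ij}|\widehat P_{ij}-P_{ij}| .\tag{14}$$

**Step 3: The estimation error.** Put $\bar d_i=\sum_jP_{ij}\le Cd$ and $2\bar m=\sum_i\bar d_i$. Since $P_{ij}\le1$,
$$|\widehat P_{ij}-P_{ij}|\le\frac{|r_i|d_j+\bar d_i|r_j|}{2m}+\bar d_i\bar d_j\frac{|m-\bar m|}{2m\bar m}+\Big|\frac{\bar d_i\bar d_j}{2\bar m}-P_{ij}\Big| .$$
We sum each of the three terms over the edges of $A$.

- Given $A_{ij}=1$, we have $\mathbb Er_i^2\le Cd$ and $\mathbb Ed_j^2\le Cd^2$, and likewise with $i$ and $j$ exchanged. By the Cauchy–Schwarz inequality and (4), the first term contributes $O_P(d^{3/2})$.
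- By (4), $m-\bar m=O_P(s)$. The second term thus contributes $O_P(d^2/s)=O_P(d)$.
- Since $\bar d_i=(1+O(\theta))\,\pi_i\sum_j\pi_j$, the third term is at most $C\theta\mu$. It contributes $O_P(\theta s^2)$.

The factor before the sum in (14) is $O_P(d^{-1/2})$. The right side of (14) is therefore $O_P(d+\theta s^2/\sqrt d)$. Because $d\le s$ and $d\to\infty$, this error is absorbed into the bounds that follow from (13). ∎

## References

1. B. Franke and P. J. Wolfe. Network modularity in the presence of covariates. arXiv:1603.01214, 2016.
2. M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. *Phys. Rev. E* 69, 026113, 2004.
3. L. A. Adamic and N. Glance. The political blogosphere and the 2004 U.S. election: divided they blog. 2005.
4. Netzschleuder network catalog. Description of the *polblogs* data set. networks.skewed.de/net/polblogs.
5. Y. Li and Y. Qi. Asymptotic distribution of modularity in networks. *Metrika* 83, 2020.
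6. A. Mitra, K. Prasad and J. Cape. On inference for modularity statistics in structured networks. arXiv:2402.15489, 2024.
7. L. Peel, D. B. Larremore and A. Clauset. The ground truth about metadata and community detection in networks. *Sci. Adv.* 3, 2017.
8. R. Ma and I. Barnett. The asymptotic distribution of modularity in weighted signed networks. arXiv:2004.04856, 2020.
9. E. Auerbach, J. Auerbach and S. McKenzie. Post-selection inference for network structure. arXiv:2607.00312, 2026.
10. C. R. Shalizi and A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40, 2011.
11. J. Acharya, A. Jain, G. Kamath, A. T. Suresh and H. Zhang. Robust estimation for random graphs. arXiv:2111.05320, 2021.
12. H. Chen, J. Ding, Y. Hua and S. Tiegel. Improved robust estimation for Erdős–Rényi graphs: the sparse regime and optimal breakdown point. arXiv:2503.03923, 2025.
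13. K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.
14. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.
15. R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 1988.
16. J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
17. F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
18. P. Zhang and C. Moore. Scalable detection of statistically significant communities and hierarchies, using message passing for modularity. *Proc. Natl. Acad. Sci.* 111, 2014.
19. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
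20. P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
21. N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, Cambridge University Press, 1999.
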